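# On the Reach of Impurity-Based Splitting Rules: With Two Classes, Reweighting Makes Entropy Nearly Optimal but Not Gini

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a tree greedy splitting can build when the training samples may be weighted at will. Consider two classes and any family of binary tests. If some tree with $s\ge2$ leaves fits the data exactly, then under a suitable weighting Entropy builds one with at most $2s-2$ leaves. This bound is sharp for every even $s$. For Gini, there are data sets with very many binary attributes that $s$ leaves can fit, but on which greedy splitting needs $2^{\Omega(s^{1/3}/\log s)}$ leaves under every weighting. Subject to a mild regularity condition, a concave impurity measure behaves like Entropy if its slope at $0$ or $1$ is infinite, and like Gini otherwise. The result for Entropy is an existence theorem, and its weights are very large.

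## 1 Introduction

A decision tree is usually grown from the root down. The samples at a node are divided by the test that leaves the least impurity, and the two parts are treated in the same way until every leaf holds a single class. With two classes, an impurity measure is a function $I(\mu)$ of the fraction $\mu$ of positive samples. The familiar choices are:

- Inaccuracy, $\min(\mu,1-\mu)$;
- Gini, $2\mu(1-\mu)$ (Breiman, Friedman, Olshen, & Stone, 1984);
- Entropy, $-\mu\log\mu-(1-\mu)\log(1-\mu)$, which gives the information gain (Quinlan, 1983).

Fayyad and Irani (1992) proved that Entropy places a threshold only at a boundary point, that is, between samples of different classes. Codrington and Brodley (1997) called this the minima-free property and established it for every strictly concave measure. Elomaa and Rousu (2000) narrowed the candidate thresholds further. Codrington and Brodley also gave an example in which a forbidden cut leads to a smaller tree. They suggested that knowing where a rule can cut would help to expose its weaknesses.

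The minima-free property is unaffected by how often each sample is repeated. It therefore also binds any method that runs the greedy procedure on reweighted data. Such methods include windowing (Quinlan, 1983), bagging (Breiman, 1996), boosting (Freund & Schapire, 1997), and the direct optimization of a training distribution for small models (Ghose & Ravindran, 2020). This suggests a question about whole trees. *Which trees can a splitting rule reach by reweighting, and is one of them nearly as small as possible?*

We answer as follows for two classes.

- **Where the rules cut.** Call a test *dominated* if another test classifies correctly a strictly larger set of the samples at the node. Under positive weights, no strictly concave measure chooses a test that is dominated in both of its orientations. For Entropy there is no other restriction. Every tree made of undominated tests is the greedy tree of one fixed weighting.
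- **What the restriction costs.** Any tree with $s\ge2$ leaves can be replaced by an undominated tree with at most $2s-2$ leaves that is at least as accurate on the training data. The bound is attained for every even $s$.
- **Which measure is used.** For Gini, Inaccuracy and every other measure of bounded slope, some data sets can be fitted with $O(D^3\log^2D)$ leaves, while a greedy tree that fits them has at least $2^D$ leaves under every weighting.

Entropy and Gini seldom disagree on a single split (Raileanu & Stoffel, 2004), so a gap of this size is unexpected. Earlier analyses of tree size hold the distribution fixed. Kearns and Mansour (1999) give upper bounds that depend on the measure, under a weak learning assumption. Blanc, Lange, and Tan (2020) give lower bounds under the uniform distribution that apply to the usual measures alike. The closest work on weights concerns one weight per class and its effect on one split (Drummond & Holte, 2000; Zimmermann, 2019). Our construction of weights began from the observation in that work that $\sqrt{\mu(1-\mu)}$ is insensitive to class weights. We know of no earlier bound on the size of a greedy tree under its best weighting.

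Sections 2 and 3 collect background and notation. Section 4 contains the theorems, and Section 5 specializes them to the standard measures.

## 2 Mathematical Preliminaries

**Definition 1** *An impurity measure is a continuous concave function $I$ on $[0,1]$, not identically zero, with $I(0)=I(1)=0$.*

**Definition 2** *The measure $I$ is steep at $0$ if $I(p)/p\to\infty$ as $p\to0$, and steep at $1$ if $I(1-p)/p\to\infty$. It is steep if at least one of these holds.*

If $I$ is not steep, the one-sided derivatives $I'(0)$ and $I'(1)$ are finite.

**Definition 3** *The measure $I$ is regular if $I(2p)/I(p)$ and $I(1-2p)/I(1-p)$ have limits as $p\to0$.*

By concavity, both ratios lie in $[1,2]$ for small $p$. Regularity only forbids them to oscillate.

A set with positive weight $a$ and negative weight $b$ has total impurity

$$\Phi(a,b)=(a+b)\,I\!\left(\frac a{a+b}\right),\qquad \Phi(0,0)=0 .$$

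**Fact 1** *(Total impurity)*

1. *$\Phi$ is continuous, concave and homogeneous of degree one. It is positive exactly when $a,b>0$.*
2. *$\Phi(a,b)+\Phi(a',b')\le\Phi(a+a',b+b')$. The inequality is strict if $I$ is strictly concave and $ab'\ne a'b$.*
3. *$\Phi$ is nondecreasing in each argument. Multiplying one argument by $r\ge1$ multiplies $\Phi$ by at most $r$.*

The first two statements are standard consequences of the concavity of $I$, and the third follows from them.

**Fact 2** *(Mixed matrices) If $r\ge2$ and $2^r\ge n^2$, some $n\times n$ matrix of signs has no constant $r\times r$ submatrix.*

This is the argument of Erdős (1947). For random signs, the expected number of such submatrices is $2\binom nr^2 2^{-r^2}\le 2/(r!)^2<1$.

## 3 Notation

A *data set* consists of a set $S$ of $N$ samples, each positive or negative, and a family $\mathcal H$ of subsets of $S$ called *tests*. We assume that $\mathcal H$ contains $\emptyset$ and is closed under complements. Thresholds on attributes are the main example. Every family arises in this way, since each test can be recorded as a binary attribute.

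We identify a node $t$ with its set of samples. An internal node carries a test $A$ and has nonempty children $t\cap A$ and $t\setminus A$. A node is *pure* if its samples all have the same class. A tree *fits* the data set if its leaves are pure.

We call $A$ the *positive side* of the test and its complement the *negative side*. A sample is *correct* if it lies on the side of its own class. Write $R_t(A)$ for the set of correct samples in $t$.

**Definition 4** *A test $A$ is undominated at $t$ if no test $B$ has $R_t(B)\supsetneq R_t(A)$. A tree is undominated if, at each internal node, the test or its complement is undominated.*

A *weighting* gives each sample a nonnegative weight. It is chosen once and used at every node. Let $\Phi(U)$ denote the total impurity of a set $U$ of samples. The splitting rule is

$$\text{choose } A\in\mathcal H \text{ to minimize } f_t(A)=\Phi(t\cap A)+\Phi(t\setminus A). \tag{1}$$

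By Fact 1, a test that does not divide $t$ has the largest possible value, $\Phi(t)$.

**Definition 5** *A tree is greedy for a weighting if, at each internal node, both classes have positive weight and the test satisfies (1).*

This definition permits any way of breaking ties and any stopping rule. At the node under discussion, $P$ and $Q$ denote the total positive and negative weights. We write $e_+(A)$ for the weight of its positive samples outside $A$, and $e_-(A)$ for the weight of its negative samples inside $A$.

## 4 Theorems and Proofs

The four subsections establish the following.

- With a strictly concave measure and positive weights, every greedy tree is undominated.
- With a regular steep measure, every undominated tree is greedy for some weighting.
- Undominated trees lose less than a factor of two in size, and this is sharp.
- A measure that is not steep can need superpolynomially many leaves under all weightings.

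### 4.1 Greedy Trees Are Undominated

**Theorem 4.1** *If $I$ is strictly concave and all weights are positive, every greedy tree is undominated.*

**Proof:** Let $A$ minimize $f_t$, and let $x$ and $y$ be the positive and negative weights of $t\cap A$. After complementing $A$ if necessary, $x/P\ge y/Q$. We have $f_t(A)=F(x,y)$, where

$$F(x,y)=\Phi(x,y)+\Phi(P-x,Q-y).$$

The function $F$ is concave. It equals $\Phi(P,Q)$ on the diagonal $x/P=y/Q$ and is smaller elsewhere.

Suppose that $R_t(B)\supsetneq R_t(A)$. The weights $(x',y')$ of $t\cap B$ then satisfy $x'\ge x$, $y'\le y$ and $(x',y')\ne(x,y)$. In particular, $(x',y')$ is off the diagonal. The point $(x,y)$ lies in the triangle bounded by the diagonal and by the horizontal and vertical lines through $(x',y')$. So it is a convex combination of $(x',y')$, with coefficient $\theta<1$, and a point of the diagonal. Hence

$$F(x,y)\ge\theta F(x',y')+(1-\theta)\Phi(P,Q)>F(x',y'),$$

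contrary to the choice of $A$. □

This contains the two-class minima-free property. A threshold inside a run of samples of one class can be shifted past a neighboring attribute value so that more samples are correct. That is true whichever side is called positive, so the threshold is dominated in both orientations.

### 4.2 Steep Impurity Measures

For steep measures, Theorem 4.1 has a converse.

**Theorem 4.2** *Let $I$ be regular and steep, and let $T$ be an undominated tree, whose leaves need not be pure. There is a positive integer weighting such that, at every internal node $t$ of $T$, each minimizer of $f_t$ divides $t$ exactly as $T$ does.*

The difficulty is that one weighting must serve all nodes at once. We use two lemmas.

- Lemma 4.1 shows that any rival of an undominated test keeps together a positive and a negative sample that the test separates correctly.
- Lemma 4.2 supplies weights for which such a pair alone has more impurity than both of the intended children.

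**Lemma 4.1** *Let $A$ be undominated at $t$, with $t\cap A$ and $t\setminus A$ nonempty. If a test $B$ does not divide $t$ into these two sets, then one side of $B$ contains both a positive sample of $t\cap A$ and a negative sample of $t\setminus A$.*

**Proof:** The set $t\cap A$ contains a positive sample, since otherwise the test $\emptyset$ would dominate $A$. Likewise, $t\setminus A$ contains a negative sample. If the conclusion fails, $B$ puts all of these positive samples on one side and all of these negative samples on the other. After complementing $B$ if necessary, $R_t(B)\supseteq R_t(A)$. Equality holds because $A$ is undominated, and so $t\cap B=t\cap A$. □

**Lemma 4.2** *Let $I$ be regular and steep at $1$, and let $M_1,\dots,M_{k-1}\ge2$. There are positive numbers $a_1>\dots>a_k$ and $b_1<\dots<b_k$ such that*

$$\Phi(a_j,b_{j+1})=M_j\quad(j<k),\qquad \Phi(a_i,b_l)\le\prod_{j=i}^{l-1}M_j^{7}\quad(i\le l). \tag{2}$$

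**Proof:** Let $\psi(x)=\Phi(x,1)$. Steepness says that $\psi(x)\to\infty$ as $x\to\infty$. With $p=1/(2x+2)$,

$$\frac{\psi(2x+1)}{\psi(x)}=\frac{2I(1-p)}{I(1-2p)},$$

and this converges by regularity. Since $\psi(2x)\le\psi(2x+1)\le(1+\frac1{2x})\psi(2x)$, the ratio $\psi(2x)/\psi(x)$ also converges. It is therefore eventually at most $7/4$, or eventually at least $8/7$. By homogeneity there is an $x_0>0$ for which one of the following holds:

$$\Phi(a,b/2)\le\tfrac78\,\Phi(a,b)\quad\text{whenever } a/b\ge x_0, \tag{3}$$

$$\Phi(2a,b)\ge\tfrac87\,\Phi(a,b)\quad\text{whenever } a/b\ge x_0. \tag{4}$$

Choose $a_k,b_k$ with $a_k/b_k=x_0$ and $\Phi(a_k,b_k)=1$. For $j=k-1,\dots,1$, first choose $a_j>a_{j+1}$ with $\Phi(a_j,b_{j+1})=M_j$. This is possible by steepness and continuity. Then choose $b_j<b_{j+1}$ with $\Phi(a_j,b_j)=1$. This is possible because $\Phi(a_j,0)=0$. Every pair used here has ratio at least $x_0$.

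**Case 1** (3) holds.
Let $m=\lfloor\log_2(b_{j+1}/b_j)\rfloor$. Then $1=\Phi(a_j,b_j)\le(7/8)^mM_j$. Since $(8/7)^6>2$, we obtain $b_{j+1}/b_j\le2M_j^6\le M_j^7$. By Fact 1, $\Phi(a_i,b_l)\le(b_l/b_i)\Phi(a_i,b_i)=b_l/b_i$, which gives (2).

**Case 2** (4) holds.
The same reasoning gives $a_j/a_{j+1}\le M_j^7$. Now use $\Phi(a_i,b_l)\le(a_i/a_l)\Phi(a_l,b_l)=a_i/a_l$. □

**Proof of Theorem 4.2:** By exchanging the classes, we may assume that $I$ is steep at $1$. Orient each test of $T$ so that it is undominated, and draw its positive side on the left. Number the leaves $1,\dots,k$ from left to right. Give each internal node the number of the last leaf of its left subtree. This numbers the internal nodes $1,\dots,k-1$.

Working upward from the leaves, define

$$M_j=3N\prod_{h}M_h^7,$$

where $h$ ranges over the internal nodes strictly below node $j$. Apply Lemma 4.2. In leaf $i$, give each positive sample weight $a_i$ and each negative sample weight $b_i$.

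Consider node $j$. Let its left subtree have leaves $i,\dots,j$ and its right subtree have leaves $j+1,\dots,l$. The internal nodes below it are then $i,\dots,j-1$ and $j+1,\dots,l-1$.

The left child has positive weight at most $Na_i$ and negative weight at most $Nb_j$. The right child has positive weight at most $Na_{j+1}$ and negative weight at most $Nb_l$. By (2), the intended test has value at most

$$N\Phi(a_i,b_j)+N\Phi(a_{j+1},b_l)\le\tfrac23M_j .$$

By Lemma 4.1, any test that treats the node differently has a side with positive weight at least $a_j$ and negative weight at least $b_{j+1}$. Its value is at least $\Phi(a_j,b_{j+1})=M_j$.

These finitely many strict comparisons survive a small perturbation to rational weights. Multiplying by a common denominator makes the weights integers. □

### 4.3 The Size of Undominated Trees

A smallest tree may use dominated tests. Replacing such a test by one that dominates it sends stray samples into both subtrees. The next proof rests on the fact that the discarded test removes the strays again, at the price of one leaf on each side.

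**Theorem 4.3** *Let $T$ be a tree with $s\ge2$ labeled leaves. There is an undominated tree with at most $2s-2$ labeled leaves that classifies correctly every sample that $T$ classifies correctly.*

**Proof:** Let $G$ be the set of samples that $T$ classifies correctly. Call a set *clean* if its members in $G$ all have the same class. Let $s(t)$ be the least number of leaves in a tree on $t$ with clean leaves, and let $u(t)$ be the same minimum over undominated trees. If $t'\cap G\subseteq t$, then $s(t')\le s(t)$.

Put $g(1)=1$ and $g(m)=2m-2$ for $m\ge2$. We show that $u(t)\le g(s(t))$ by induction on $s(t)$. The case $s(t)=1$ is immediate. Let $m\ge2$, and assume the bound for values less than $m$.

**Claim** *If a test separates a set $t$ into a clean part, possibly empty, and a part $t_1$ with $s(t_1)\le m_1<m$, then $u(t)\le1+g(m_1)$.*

This is clear if $t$ is clean or if the clean part misses $G$. Otherwise we may suppose, by symmetry, that the members of $G$ in the clean part are positive. Orient the test $A$ so that this part is its positive side. Choose $B$ undominated at $t$ with $R_t(B)\supseteq R_t(A)$.

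Then $B$ is correct on the members of $G$ in the clean part, and on all negative members of $t\cap G$. Both sets are nonempty, so $B$ divides $t$. Its positive side is clean, and the members of $G$ on its negative side lie in $t_1$. The induction hypothesis proves the claim.

Now let $s(t)=m$. Let $A$ be the root test of a smallest tree, and put $L=t\cap A$ and $R=t\setminus A$. Then $s(L)+s(R)=m$.

**Case 1** $L$ or $R$ is clean.
The claim gives $u(t)\le1+g(m-1)\le g(m)$.

**Case 2** Neither is clean.
Choose $B$ undominated at $t$ with $R_t(B)\supseteq R_t(A)$. It is correct on all positive samples of $L$ and all negative samples of $R$, so it divides $t$. Moreover, $R\cap B$ has only positive samples and $L\setminus B$ has only negative samples.

Thus $A$ separates $t\cap B$ into a clean part and a subset of $L$. It also separates $t\setminus B$ into a clean part and a subset of $R$. Applying the claim to each,

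$$u(t)\le\bigl(2s(L)-1\bigr)+\bigl(2s(R)-1\bigr)=2m-2 .$$

This completes the induction. Finally, label each leaf with the class of its members in $G$, or arbitrarily if it has none. □

**Theorem 4.4** *For each even $s\ge2$, there is a data set that a tree with $s$ leaves fits, and for which every undominated tree that fits has at least $2s-2$ leaves.*

**Proof:** Let $s=2k$. There are binary attributes $x_i,y_i,z_i$ for $i<k$ and $c_i$ for $i\le k$. The nontrivial tests are these attributes and their complements.

The *index* of an attribute vector is the first $i$ with $x_i=1$, or $k$ if there is none. Its class $\kappa\in\{0,1\}$ is the value of $c_i$ at that index, with $1$ meaning positive. The samples are all vectors in which each triple $(x_i,y_i,z_i)$ has the form

$$(x_i,\ x_i,\ 1-x_i)\qquad\text{or}\qquad(x_i,\ \kappa,\ \kappa).$$

Finding the index and then reading the corresponding $c_i$ fits the data with $2k$ leaves. Note that $y_i$ is correct whenever $x_i$ is, and $z_i$ is correct whenever $1-x_i$ is.

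Take an undominated tree that fits. Consider the two samples in which every triple is $(0,0,1)$ and $c_i=0$ for all $i<k$. They differ only in $c_k$, so they follow a common path $\pi$ ending at a node that tests $c_k$.

Fix $i<k$. Let $S_i$ consist of the samples that agree with these two except possibly on $x_i,y_i,z_i,c_i,c_k$. Let $t$ be the first node of $\pi$ that tests one of those five attributes, so that $S_i\subseteq t$. The test at $t$ is not $x_i$. Indeed, $S_i$ contains samples with triples $(1-\kappa,\kappa,\kappa)$ and $(\kappa,\kappa,\kappa)$, so both orientations of $x_i$ are dominated.

We assign four internal nodes to $i$. Two samples of opposite classes that differ only in $c_i$ force a later test of $c_i$. Two that differ only in the $i$th triple force a later test from that triple.

**Case 1** $t$ tests $y_i$ or $z_i$.
Suppose it tests $y_i$. The child $y_i=1$ contains two samples of index $i$ that differ only in $c_i$. Among the samples of $S_i$ with $c_i=0$ and $c_k=1$, it also contains the negative one with triple $(1,1,0)$ and the positive one with triple $(0,1,1)$. The other child contains the negative one with triple $(1,0,0)$ and the positive one with triple $(0,0,1)$. Together with $t$, this gives four nodes that test attributes with subscript $i$.

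For $z_i$ the argument is the same with $c_i=1$ and $c_k=0$. The pairs of triples are $(1,1,0),(0,0,0)$ and $(1,1,1),(0,0,1)$.

**Case 2** $t$ tests $c_k$.
Each child contains two samples of index $i$ that differ only in $c_i$. It also contains two samples of opposite classes with $c_i\ne c_k$ that differ only in having triples $(1,1,0)$ and $(0,0,1)$. Again, four nodes test attributes with subscript $i$.

**Case 3** $t$ tests $c_i$.
As in Case 2, each child needs a test from the triple. With $t$, this gives three nodes. The child $c_i=1$ is off $\pi$ and contains two samples of index $k$ that differ only in $c_k$. A test of $c_k$ in its subtree is the fourth node.

No node is assigned twice, because the tests of $c_k$ used in Case 3 lie in disjoint subtrees off $\pi$. The last node of $\pi$ is not assigned at all. So there are at least $4(k-1)+1$ internal nodes, and at least $4k-2$ leaves. □

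### 4.4 Impurity Measures That Are Not Steep

Theorem 4.3 does not involve the impurity measure, so small undominated trees are present whichever measure is used. A measure of bounded slope may be unable to reach any of them.

**Theorem 4.5** *Let $I$ be an impurity measure that is not steep. For each integer $D\ge2$ there is a data set such that:*

1. *Some tree with $O(D^3\log^2D)$ leaves fits it, the implied constant being absolute.*
2. *For every nonnegative weighting, every greedy tree that fits it has at least $2^D$ leaves.*

The data set consists of $D$ grids. The plan is as follows.

- A measure of bounded slope minimizes a weighted error in which the two classes have comparable costs (Lemma 4.3).
- Consequently, two groups of one class that far outweigh the other class are never completely separated. The labels in each grid confine such heavy groups to a few rows or columns (Lemmas 4.4 and 4.5).
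- A test that separates one grid from the others is then beaten by a test that agrees with it on a few lines and is almost perfect elsewhere (Lemma 4.6).
- These almost perfect tests leave most of the problem in both children, so the tree doubles at each of $D$ steps.

The first lemma uses the tangent-line argument familiar from optimal partitioning (Chou, 1991). The point to note is the uniform bound on $\lambda$.

**Lemma 4.3** *Suppose $I$ is not steep, and let $c>0$. There is a $\rho=\rho(I,c)\ge1$ with the following property. Let $t$ be a node with $P,Q>0$. Suppose that, for each class, some test cuts off from $t$ a pure set holding at least a fraction $c$ of that class's weight. Then each minimizer $A$ of $f_t$, complemented if necessary, minimizes*

$$e_+(B)+\lambda\,e_-(B) \tag{5}$$

*over all $B\in\mathcal H$, for some $\lambda\in[1/\rho,\rho]$.*

**Proof:** For $\xi\in[I'(1),I'(0)]$, let

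$$L_\xi(\mu)=\xi\mu+\max_x\bigl(I(x)-\xi x\bigr).$$

This is the line of slope $\xi$ that touches $I$ from above, and it depends continuously on $\xi$. Every point of $[0,1]$ is a point of contact for one of these lines. For each such line $L$,

$$\Phi(a,b)\le aL(1)+bL(0), \tag{6}$$

with equality if $L$ touches at $a/(a+b)$. For slopes $\xi_1\le\xi_2$, with lines $L_1$ and $L_2$, put

$$\alpha=L_2(1)-L_1(1),\qquad\beta=L_1(0)-L_2(0).$$

**Claim** *If $\xi_1<\xi_2$, then $\alpha,\beta>0$.*

The function $L_1-L_2$ is strictly decreasing. It is nonpositive where $L_1$ touches and nonnegative where $L_2$ touches, so it vanishes at some $\theta\in[0,1]$. If $\theta=1$, then $L_1$ touches at $1$, and hence so does $L_2$. That forces $\xi_2\le I'(1)\le\xi_1$, a contradiction. Similarly $\theta\ne0$, and the claim follows.

Let $\Gamma=\Phi(P,Q)-f_t(A)$, and let $L$ touch at $P/(P+Q)$. By (6), the two pure cuts in the hypothesis reduce the impurity by at least $cPL(1)$ and $cQL(0)$. Since $\max(L(0),L(1))\ge\max I$,

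$$\Gamma\ge c\,(\max I)\min(P,Q)>0. \tag{7}$$

So both sides of $A$ have positive weight. Let $L_1$ and $L_2$ touch at the positive fractions of $t\cap A$ and $t\setminus A$, complementing $A$ if necessary so that $\xi_1\le\xi_2$. Applying (6) to the two sides of any test $B$ gives

$$f_t(B)\le PL_1(1)+QL_2(0)+\alpha\,e_+(B)+\beta\,e_-(B),$$

with equality for $B=A$. Therefore $A$ minimizes $\alpha e_++\beta e_-$.

Taking $B=\emptyset$ and $B=S$ gives $\Gamma\le\alpha P$ and $\Gamma\le\beta Q$. By (7), $\max(\alpha,\beta)\ge c\max I$. The pairs $\xi_1\le\xi_2$ that satisfy this inequality form a compact set on which $\xi_1\ne\xi_2$. On that set $\alpha$ and $\beta$ are continuous and positive. Hence $\lambda=\beta/\alpha$ is bounded above and away from zero in terms of $I$ and $c$ alone. □

We now construct the data set.

**Cells.** Let $r\ge2$ be the least integer with $2^r\ge(Dr)^2$, so that $r=O(\log D)$, and let $n=Dr$. Take $D$ copies of an $n\times n$ matrix from Fact 2. We call the copies *grids*, their entries *cells*, and their rows and columns *lines*. The class of a cell is its sign. Put

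$$C=Dn^2,\qquad K=2^D,\qquad\rho=\rho\bigl(I,1/(CK)\bigr),$$

and fix an integer $M>C^2K^2\rho^3$.

**Patterns.** A *pattern* $\sigma$ marks some cells $+$, marks some others $-$, and leaves the rest unmarked. Marks need not agree with classes. There are two requirements.

1. In each grid, the cells marked $+$ form a union of lines, and so do the cells marked $-$.
2. In every grid but one, the marked cells are covered by at most $r$ lines. The remaining grid is called *exceptional*.

**Samples.** A sample is a triple $(z,j,F)$. Here $z$ is a cell, $j\in\{1,\dots,K\}$ is a *color*, and $F$ is a set of at most $K$ pairs $(\sigma,m)$, with $\sigma$ a pattern and $m\in\{1,\dots,M\}$. Every such triple occurs, and it has the class of $z$.

**Tests.** Besides $\emptyset$ and complements, there are three kinds.

- A *grid test* consists of all samples of one grid.
- A *color test* consists of all samples with one given cell and one given color.
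- The *pattern test* $A_{\sigma,m}$ sends all samples of a marked cell to the side named by the mark. A sample $(z,j,F)$ of an unmarked cell goes to the side of its own class, unless $(\sigma,m)\in F$, in which case it goes to the other side.

Grid tests separate the grids. Within a grid, a pattern may mark one line $+$ and all parallel lines $-$. Such tests separate the rows, and then the cells within each row. So a tree with $C=D^3r^2$ leaves fits the data, which is statement 1 of the theorem.

For statement 2, fix a weighting and suppose that a greedy tree $T$ with fewer than $K$ leaves fits the data. The next three lemmas refer to this tree. Each class is covered by at most $CK$ color tests, so Lemma 4.3 applies at every internal node. We orient the tests of $T$ as that lemma prescribes.

Call an edge of $T$ *short* if it leads to the one-cell side of a color test. A cell is *lost* on an edge if the test is a grid test that sends its grid the other way, or a pattern test that marks it for the other side. By the first requirement on patterns, whenever a cell is lost on an edge, so is its entire row or its entire column.

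**Lemma 4.4** *Suppose the path to a node $t$ has no short edge. Then $t$ contains a sample of the cell $z$ if and only if $z$ is not lost on this path.*

**Proof:** A lost cell clearly has no samples in $t$. Suppose $z$ is not lost. Since $T$ has fewer than $K$ internal nodes, some color $j$ occurs in none of its color tests. Let $F$ list the pattern tests at which the path takes the side opposite to the class of $z$. No test occurs twice on a path, and $|F|<K$. The sample $(z,j,F)$ follows the path to $t$. □

**Lemma 4.5** *Suppose one class has weight at most $E$ in a node. Let $p$ and $q$ be cells of the other class that lie in the same grid and each have weight greater than $K\rho E$ in that node. Then the cell $z$ in the row of $p$ and the column of $q$ has the same class as $p$ and $q$.*

**Proof:** We may assume that $p\ne q$ and, by symmetry, that both are positive. Starting at the given node, always follow the positive side. At each internal node on the way, comparing its test $A$ with the test $S$ in (5) gives $e_+(A)\le\lambda E\le\rho E$. There are fewer than $K$ steps, so at most $K\rho E$ of positive weight leaves the path. The leaf at its end therefore contains samples of both $p$ and $q$.

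Since this leaf meets two cells, its path from the root has no short edge. If $z$ were lost on that path, then $p$ or $q$ would be lost too. So the leaf contains a sample of $z$, by Lemma 4.4. The leaf is pure, and the result follows. □

**Lemma 4.6** *If a node of $T$ uses a grid test, both of its children are leaves.*

**Proof:** Let $A$ be the test, oriented as above, and let $E=e_+(A)+e_-(A)$. If $E=0$, each child has weight in only one class and is a leaf by Definition 5. We suppose that $E>0$ and find a test with a smaller value of (5).

Call a cell *heavy* if its weight in the node exceeds $K\rho E$. The test $A$ keeps each grid on one side, and every heavy cell has the class of its grid's side. Apply Lemma 4.5 in the two children. It shows that, in each grid, the rows and columns containing heavy cells span a submatrix made entirely of the class of that grid's side. This has two consequences.

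- By Fact 2, the heavy cells of each grid are covered by fewer than $r$ lines.
- A cell on which $A$ is incorrect lies outside this submatrix, so its row or its column contains no heavy cell.

Let $z$ be the heaviest cell on which $A$ is incorrect. Its weight is at least $E/C$. Choose a line through $z$ that contains no heavy cell.

Define a pattern $\sigma$ as follows. In the grid of $z$, mark all other lines parallel to the chosen one. In each remaining grid, mark at most $r$ lines that cover the heavy cells. Every mark names the side to which $A$ sends the grid.

Each test $A_{\sigma,m}$ agrees with $A$ on the marked cells, so we compare them on the unmarked cells only. These include $z$, so they contribute at least $E/(\rho C)$ to the value of (5) for $A$.

No unmarked cell is heavy, so the unmarked cells weigh at most $CK\rho E$ in total. Each of their samples is incorrect under $A_{\sigma,m}$ for at most $K$ of the $M$ values of $m$. For some $m$, their contribution to (5) is therefore at most

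$$\rho\cdot\frac KM\cdot CK\rho E<\frac{E}{\rho C}.$$

This contradicts Lemma 4.3. □

**Proof of Theorem 4.5:** Call a node *early* if its path has no short edge, no grid test, and at most $D-1$ pattern tests. The root is early.

At an early node, some grid has been exceptional for none of the patterns on the path. Its lost cells are covered by at most $(D-1)r$ lines. Since $n=Dr$, this grid has an $r\times r$ submatrix with no lost cell. By Fact 2 and Lemma 4.4, the node contains samples of both classes from that grid.

An early node is therefore internal. It does not use a grid test, since by Lemma 4.6 the child containing this grid would be an impure leaf. If it uses a color test, the child across the edge that is not short is again early. Otherwise it uses a pattern test.

Starting at the root and following all edges that are not short, we thus branch at $D$ pattern tests along every path. This gives $2^D$ disjoint nodes, contrary to the assumption that $T$ has fewer than $K$ leaves. □

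## 5 Applications

For a two-class data set that some tree fits, let $s$ be the least number of leaves in such a tree. Let $s_I$ be the least number of leaves in a greedy tree that fits, minimized over all positive weightings. Theorems 4.1 to 4.5 combine into a classification.

**Theorem 5.1** *Let $I$ be a regular impurity measure.*

1. *If $I$ is steep, then $s_I\le2s-2$ on every data set with $s\ge2$. If $I$ is also strictly concave, then for each even $s$ equality holds on some data set.*
2. *If $I$ is not steep, there are data sets with arbitrarily large $s$ on which $s_I\ge2^{\Omega(s^{1/3}/\log s)}$.*

**Proof:** The upper bound follows from Theorems 4.2 and 4.3. On the data sets of Theorem 4.4, Theorem 4.1 gives $s_I\ge4k-2$ while $s\le2k$, and the upper bound forces equality in both.

For the second part, Theorem 4.5 gives $s=O(D^3\log^2D)$ and $s_I\ge2^D$. On these data sets $s$ is unbounded. To see this, take any tree with fewer than $D$ leaves, and choose a grid that is exceptional for none of its patterns. Follow a path that avoids short edges and stays with this grid at grid tests. The proof of Lemma 4.4 applies to any tree this small, so by Fact 2 the path ends in an impure leaf. Hence $s\ge D$. □

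### 5.1 Entropy

Entropy is symmetric and strictly concave, and $I(p)\sim p\log(1/p)$ as $p\to0$. It is thus steep and regular. Theorems 4.2 and 4.3 do not require pure leaves, so they also cover noisy data.

**Corollary 5.2** *Let $T$ be any classification tree with $s\ge2$ leaves on a two-class data set. The samples can be repeated, each at least once, so that the following holds. However ties are broken, the tree grown fully by information gain has a pruning with at most $2s-2$ leaves that makes no more errors on the original data than $T$ does. Here the leaves are labeled by the majority class of the original data.*

The same is true of the measure $\sqrt{\mu(1-\mu)}$ of Kearns and Mansour (1999).

### 5.2 Gini

Gini has slopes $\pm2$ at the ends of the interval, so Theorem 4.5 applies. That theorem allows zero weights and therefore includes subsampling.

**Corollary 5.3** *For each $D\ge2$, there is a two-class data set that $O(D^3\log^2D)$ leaves can fit, with the following property. A Gini tree grown on any reweighting, resampling or subset of the data either misclassifies one of the original samples or has at least $2^D$ leaves.*

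More generally, consider the measures $(1-\mu^\alpha-(1-\mu)^\alpha)/(\alpha-1)$ for $\alpha>0$, with Entropy as the limiting case $\alpha=1$. All are strictly concave and regular, and they are steep exactly when $\alpha\le1$. Entropy is thus the last member of the family that reweighting can always make nearly optimal. Every exponent $\alpha>1$, the range shown to be minima-free by Codrington and Brodley (1997), falls with Gini.

### 5.3 Inaccuracy

Inaccuracy is not steep, and Theorem 4.5 permits arbitrary tie-breaking. The lower bound therefore holds for the rule of Lubinsky (1995), which breaks ties in Inaccuracy by Gini. It holds equally when ties are broken by Entropy.

Codrington and Brodley (1997) restore the minima-free property by adding a small multiple of any strictly concave measure to Inaccuracy. For our question, the choice of that measure matters. For each fixed $\epsilon>0$, Inaccuracy plus $\epsilon$ times Gini is subject to the lower bound. Inaccuracy plus $\epsilon$ times Entropy satisfies $s_I\le2s-2$.

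## 6 Conclusion

For two classes, the trees that Entropy can reach under positive weights are exactly the undominated trees, and one of these is always within a factor of two of the smallest tree. Gini obeys the same restriction at each node, yet on some data every tree that it can reach and that fits is superpolynomially too large. Among regular measures, the deciding property is whether the slope at a pure node is infinite.

These results have limits. The weights of Theorem 4.2 are computed from the desired tree and can be extremely large. They do not give an algorithm for finding a smallest tree, which is hard even to approximate (Hancock, Jiang, Li, & Tromp, 1996). The data sets of Theorem 4.5 have at least exponentially many attributes and samples, and the theorem concerns exact fit. We have not treated the gain ratio or more than two classes. We also do not know whether $s_I$ for Gini is bounded by any function of $s$ alone.

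## References

Blanc, G., Lange, J., & Tan, L.-Y. (2020). Top-down induction of decision trees: rigorous guarantees and inherent limitations. In *Innovations in Theoretical Computer Science*. arXiv:1911.07375.

Breiman, L. (1996). Bagging predictors. *Machine Learning, 24*, 123–140.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Chou, P. A. (1991). Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 13*(4), 340–354.

Codrington, C. W., & Brodley, C. E. (1997). On the qualitative behavior of impurity-based splitting rules I: The minima-free property. Tech. rep. TR-ECE 97-5, Purdue University.

Drummond, C., & Holte, R. C. (2000). Exploiting the cost (in)sensitivity of decision tree splitting criteria. In *Proceedings of the 17th International Conference on Machine Learning*.

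Elomaa, T., & Rousu, J. (2000). Generalizing boundary points. In *Proceedings of the 17th National Conference on Artificial Intelligence*.

Erdős, P. (1947). Some remarks on the theory of graphs. *Bulletin of the American Mathematical Society, 53*, 292–294.

Fayyad, U. M., & Irani, K. B. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning, 8*, 87–102.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

Ghose, A., & Ravindran, B. (2020). Interpretability with accurate small models. *Frontiers in Artificial Intelligence, 3*.

Hancock, T., Jiang, T., Li, M., & Tromp, J. (1996). Lower bounds on learning decision lists and trees. *Information and Computation, 126*, 114–122.

Kearns, M., & Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences, 58*, 109–128.

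Lubinsky, D. J. (1995). Increasing the performance and consistency of classification trees by using the accuracy criterion at the leaves. In *Proceedings of the 12th International Conference on Machine Learning*, pp. 371–377.

Quinlan, J. R. (1983). Learning efficient classification procedures and their application to chess end games. In *Machine Learning: An Artificial Intelligence Approach*. Morgan Kaufmann.

Raileanu, L. E., & Stoffel, K. (2004). Theoretical comparison between the Gini index and information gain criteria. *Annals of Mathematics and Artificial Intelligence, 41*, 77–93.

Zimmermann, D. (2019). Asymmetric impurity functions, class weighting, and optimal splits for binary classification trees. arXiv:1904.12465.
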